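# Private Closeness Testing without a Common Curator: The Price of Publishing a Flattening

Claude

*Autonomous unpublished manuscript*

## Abstract

When testing whether two distributions are equal, surplus samples from one can replace scarce samples from the other. The surplus is used to *flatten* the distributions. Aliakbarpour, Diakonikolas, Kane and Rubinfeld showed that a curator who holds both sample sets can protect the flattening samples at almost no cost. We ask what the surplus is worth when the two sets have different owners, and everything the owners tell each other must be differentially private. We determine the trade-off between the two sample sizes up to constant factors. A larger set of $s_1$ samples, protected at level $\xi$, counts only through the product $\xi s_1$. The upper bound uses pure privacy and one message in each direction. The lower bound allows approximate privacy and any number of rounds.

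## 1 Introduction

In *closeness testing* we receive $s_1$ samples from a distribution $p$ and $s_2\le s_1$ samples from a distribution $q$, both over $[n]$. We must distinguish $p=q$ from $\|p-q\|_1\ge\epsilon$. Without privacy, the requirement is $s_2=\Theta(\sqrt n/\epsilon^2+n/(\epsilon^2\sqrt{s_1}))$ [BV15, DK16]. The extra samples help because they locate the heavy elements of $p$, which the tester then splits into lighter pieces. This step is called flattening.

A flattening reveals the samples that produced it. Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] avoid this leak by averaging the test statistic over all permutations of the samples and releasing only a noisy version of the average. Privacy then contributes additive terms, and the term $n/(\epsilon^2\sqrt{s_1})$ is unchanged.

Their method needs one curator who sees both sample sets, since the flattening computed from one set is applied to the other. Yet sets of very different sizes often have different owners, such as a national registry and a single clinic. *What are the flattening samples worth when their owner must communicate privately with the owner of the other set?* The answer is not immediate, because over many rounds the owners might exploit a flattening without ever publishing it.

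**Our Contributions.** We answer this question in the two-party model of differential privacy. Suppose both sets are protected at level $\xi\le1$, and put $k=\xi s_1$. We show that the necessary and sufficient size of the smaller set is

$$
s_2=\Theta\left(N_{\rm id}+\frac{n}{\epsilon^2\sqrt k}+\frac{n^2}{\epsilon^4k^2}+\frac{n}{\epsilon^2\xi k}\right),
$$

where $N_{\rm id}$ is the known cost of private testing against a public distribution. The second term is the flattening term with $s_1$ replaced by $\xi s_1$. Thus the samples that one curator protects almost for free lose a full factor of $\xi$, regardless of the number of rounds. The last two terms are the cost of comparing two histograms that neither owner may reveal. The result also covers a range of unequal privacy levels (Theorem 3.5).

The table shows the effect for constant $\epsilon$ and $\xi=n^{-1/6}$, with constant factors omitted.

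| $s_1$ | $n^{2/3}$ | $n^{7/9}$ | $n^{5/6}$ | $n^{11/12}$ | $n$ |
|---|---|---|---|---|---|
| $s_2$ sufficient for one curator [ADKR19] | $n^{2/3}$ | $n^{11/18}$ | $n^{7/12}$ | $n^{7/12}$ | $n^{7/12}$ |
| optimal $s_2\le s_1$ for two curators | impossible | $n^{7/9}$ | $n^{2/3}$ | $n^{5/8}$ | $n^{7/12}$ |

**Related Work.** With one curator, private identity testing was settled in [ASZ18], and private closeness testing with equal sample sizes in [Zha21]. Two-party differential privacy was studied by McGregor et al. [MMP+10], who proved lower bounds for Hamming distance. Andoni, Malkin and Nosatzki [AMN19] introduced two-party distribution testing, including the issue of agreeing on a flattening. Their goals were low communication and cryptographic security, whereas privacy here is information-theoretic. Haghifam et al. [HPB+26] use two-party privacy for a match-or-far decision about pooling data sets.

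The closest upper bound we know is the two-shuffler closeness tester of Canonne and Sun [CS24]. For equal sample sizes it attains our rate under approximate privacy, up to logarithmic factors in $1/\delta$. Our lower bound shows that it is optimal up to those factors (Corollary 3.6). To our knowledge, the two-party trade-off between unequal sample sizes has not been determined before.

We borrow several ideas. Our first statistic adapts the absolute-value statistic of [DGK+21], and we analyze it with the integral representation used in [CS22]. Our second uses the weights that arise from flattening in [ADKR19, Lemma 3.1]. The hard instances are variants of those in [Pan08, Val11, DK16]. Theorem 3.4 is a Fisher-information counterpart of the tensorization arguments in [LCV17, HLPS19].

## 2 Preliminaries

### 2.1 Definitions

**Notation:** We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. We write $\mathbf{Poi}(\lambda)$ for the Poisson distribution and $\mathbf{Lap}(b)$ for the Laplace distribution with density $e^{-|x|/b}/(2b)$. All noise variables are independent. A *batch of rate $r$* from $p$ consists of $\mathbf{Poi}(r)$ fresh samples. Its counts are independent, and element $i$ has count $\mathbf{Poi}(rp_i)$.

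**Two-party testers:** Alice holds $x\in[n]^{s_1}$ and Bob holds $y\in[n]^{s_2}$. They exchange messages, using private and public coins. The transcript $\tau$ includes the public coins and determines the verdict. The protocol is an *$\epsilon$-tester* if, on independent samples from $p$ and $q$, it accepts when $p=q$ and rejects when $\|p-q\|_1\ge\epsilon$, each with probability at least $2/3$.

Grouping the probabilities of the messages by speaker gives the *product form*

$$
\Pr[\tau\mid x,y]=A_\tau(x)B_\tau(y). \tag{1}
$$

For real-valued messages, read densities in place of probabilities.

**Privacy:** A mechanism is $(\xi,\delta)$-private if replacing one sample raises the probability $P$ of any event to at most $e^\xi P+\delta$. We omit $\delta$ when it is zero. A protocol is *$(\xi_1,\xi_2,\delta)$-private* if its transcript is $(\xi_1,\delta)$-private in $x$ for every $y$, and $(\xi_2,\delta)$-private in $y$ for every $x$. Throughout, $0<\xi_1,\xi_2\le1$.

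### 2.2 Known results

We use the Laplace mechanism and basic composition [DMNS06], together with two further facts.

- **Subsampling** [BBG18]. Running a $\xi$-private mechanism on a uniformly random $r$ out of $N$ samples is $\ln(1+\frac rN(e^\xi-1))$-private. For $\xi=O(1)$ this level is $O(\xi r/N)$.
- **Identity testing** [ASZ18]. Let $n\ge2$, let $\epsilon$ be at most a small absolute constant, and let $\delta\le\xi\le1$. For some public distribution on $[n]$, every $(\xi,\delta)$-private test of identity to it needs $\Omega(N_{\rm id}(\xi))$ samples, where

$$
N_{\rm id}(\xi)=\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt\xi}+\frac{n^{1/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac1{\epsilon\xi}.
$$

## 3 General approach to testing with two curators

We first describe the protocol, then give an inequality that limits all protocols, and finally state the resulting trade-off. Write $s=s_2$ and $k=\xi_1s_1$.

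### 3.1 Designing a tester with one message in each direction

Suppose Alice publishes a noisy histogram and Bob compares it with his own. The noise appears in all $n$ coordinates, even when the parties hold far fewer than $n$ samples. To cancel it, Alice repeats Bob's computation on fresh samples of her own, against the *same* noisy histogram. Bob subtracts her result from his.

Let $\psi(x,y)=|x+y|-|x-y|$, which is $2$-Lipschitz in each argument.

---

**Algorithm 1** Comparing histograms, with $b=\max(1,s/k)$

1. Alice draws four batches of rate $s$, with counts $X^1,\dots,X^4$.
2. She sends $R_i=X_i^1+\mathbf{Lap}(b)$ and $R_i'=X_i^2+\mathbf{Lap}(b)$ for every $i$, together with
$$Z_A=\sum_i\psi(R_i-X_i^3,\,R_i'-X_i^4)+\mathbf{Lap}(b).$$
3. Bob draws two batches of rate $s$, with counts $Y,Y'$, and sends
$$Z=\sum_i\psi(R_i-Y_i,\,R_i'-Y_i')-Z_A+\mathbf{Lap}(1/\xi_2).$$

---

**Lemma 3.1.** *In Algorithm 1, $\mathbf EZ\ge0$, with equality if $p=q$, and*

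$$\mathbf{Var}\,Z\lesssim s+b^2+\xi_2^{-2}+b\,\mathbf EZ.$$

*If $\sum_{i\in H}|p_i-q_i|\ge\epsilon/2$ for a set $H$ of at most $m$ elements, then*

$$
\mathbf EZ\gtrsim g(m):=\min\left\{s\epsilon,\ \frac{s^2\epsilon^2}{mb},\ \frac{s^{3/2}\epsilon^2}{\sqrt m}\right\}.
$$

When $k>s$, Alice can also afford to publish a noisy flattening. Bob then uses indicators in place of counts, which keeps his sensitivity bounded.

---

**Algorithm 2** Testing with a published flattening, for $s<\ell:=\min(k,n)$ and $\rho=s/\ell$

1. Alice draws three batches of rate $\ell$, with counts $F,X,X'$. She computes $V_i=1-(1-\rho)^{X_i}$ and $V_i'=1-(1-\rho)^{X_i'}$.
2. She sends the weights $w_i=1/(1+\max\{0,F_i+\mathbf{Lap}(1)\})$.
3. She sends $\widetilde V_i$, obtained from $V_i+\mathbf{Lap}(\rho)$ by replacing any value above $1$ with $1+\rho$ and any value below $0$ with $-\rho$. She sends $\widetilde V_i'$ in the same way.
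4. She sends $Z_A=\sum_iw_iV_iV_i'+\mathbf{Lap}(1)$.
5. Bob draws two batches of rate $s$. Let $U_i,U_i'$ indicate whether $i$ occurs in them. He sends
$$Z=Z_A+\sum_iw_i\big(U_iU_i'-U_i\widetilde V_i'-U_i'\widetilde V_i\big)+\mathbf{Lap}(1/\xi_2).$$

---

**Lemma 3.2.** *In Algorithm 2, $\mathbf EZ\ge0$, with equality if $p=q$, and*

$$\mathbf{Var}\,Z\lesssim s^2/\ell+\xi_2^{-2}+\mathbf EZ.$$

*If the elements with $\max(p_i,q_i)\le1/s$ contribute at least $\epsilon/2$ to $\|p-q\|_1$, then $\mathbf EZ\gtrsim s^2\epsilon^2/n$.*

Both lemmas are proved in Section D.

### 3.2 Bounding the information in a transcript

Our hard instances have independent pairs $(X_i,Y_i)$, one for each domain element, with Alice holding $X$ and Bob holding $Y$. The common law $P_\theta$ of the pairs moves along a path between equal and far distributions. Let $S=\partial_\theta\ln P_\theta$ be its score. We measure the part of the score that can be detected through marginals.

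**Definition 3.3** (Visible information). *For a distribution $\mu$ on pairs, let*

$$
J(\mu)=\inf_\nu\sum_{x,y}\frac{\nu(x,y)^2}{\mu(x,y)},
$$

*where $\nu$ ranges over the signed measures with the same two marginals as $S\mu$, and $0/0=0$.*

Taking $\nu=S\mu$ shows that $J(\mu)\le\mathbf E_\mu S^2$. Other choices of $\nu$ can give much smaller values.

**Theorem 3.4.** *Let $(X_i,Y_i)$, $i\in[n]$, be independent pairs with law $P$ on a countable set, and let $S\in L^2(P)$ have mean zero. Suppose $\tau$ has the product form (1) in $(X,Y)$. Define the $i$-th view as $W_i=(\tau,X_{<i},Y_{\ne i})$. Then:*

1. *For each $i$ there are functions $\alpha_w,\beta_w$ with $\Pr[W_i=w\mid X_i=x,Y_i=y]=\alpha_w(x)\beta_w(y)$.*
2. *If $\mu_i\propto P\,\alpha_{W_i}\beta_{W_i}$ is the law of $(X_i,Y_i)$ given $W_i$, then*

$$
\mathbf E\Big(\mathbf E\Big[\sum_iS(X_i,Y_i)\,\Big|\,\tau\Big]\Big)^2\le\sum_i\mathbf E\,J(\mu_i).
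$$

The left side is the Fisher information of the transcript. The theorem allows $X_i$ and $Y_i$ to be strongly dependent along the whole path. We need this for the flattening term, where the parties share their heavy elements under both hypotheses.

### 3.3 The optimal trade-off

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0<\epsilon\le c$, $s_1\ge s_2$ and $\xi_1^2s_1\ge\xi_2^2s_2$. With $k=\xi_1s_1$, define*

$$
\Phi=N_{\rm id}(\xi_2)+\frac{n}{\epsilon^2\sqrt k}+\frac{n^2}{\epsilon^4k^2}+\frac{n}{\epsilon^2\xi_2k}.
$$

*(a) If $s_2\ge C\Phi$, there is a $(\xi_1,\xi_2,0)$-private $\epsilon$-tester with one message from Alice, one reply from Bob, and no public coins.*

*(b) If a $(\xi_1,\xi_2,\delta)$-private $\epsilon$-tester exists with $\delta\le c\min(\xi_1,\xi_2)/n$, then $s_2\ge c\Phi$. The tester may use public coins and any number of rounds.*

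Setting $s_1=s_2$ and $\xi_1=\xi_2$, and dropping dominated terms, gives the following.

**Corollary 3.6.** *With equal sample sizes and a common privacy level $\xi$, the sample complexity for every $0\le\delta\le c\xi/n$ is*

$$
\Theta\left(\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}}{\epsilon^{4/3}\xi^{2/3}}+\frac{\sqrt n}{\epsilon\xi}\right).
$$

A protocol with one shuffler for each population is a two-party protocol, so this lower bound applies to the model of [CS24]. It supplies the term $\sqrt n/(\epsilon\xi)$, where the lower bound recorded in that paper has $1/(\epsilon\xi)$.

**Remark 3.7** (Scope). The condition $\xi_1^2s_1\ge\xi_2^2s_2$ is automatic for a common privacy level. We do not determine the trade-off when it fails. Some bound on $\delta$ is necessary: each party can publish a random $\delta$ fraction of its samples with $\xi_1=\xi_2=0$.

## A Proof of Theorem 3.4

For the first claim, take

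$$
\alpha_w(x)=\Pr[X_{<i},Y_{\ne i}]\;\mathbf E[A_\tau(X_{<i},x,X_{>i})\mid Y_{>i}],\qquad \beta_w(y)=B_\tau(Y_{<i},y,Y_{>i}).
$$

Here $\tau$, $X_{<i}$ and $Y_{\ne i}$ are fixed by $w$, and the expectation is over the prior law of $X_{>i}$ given $Y_{>i}$.

For the second claim, write $S_i=S(X_i,Y_i)$ and define

$$
G_i=\mathbf E\Big[\sum_{j>i}S_j\,\Big|\,\tau,X_{\le i},Y\Big].
$$

Then $G_n=0$ and $G_{i-1}=\mathbf E[S_i+G_i\mid\tau,X_{<i},Y]$. Since $S_i$ is determined by $(X_{\le i},Y)$, we have $\mathbf E[S_iG_i]=\sum_{j>i}\mathbf E[S_iS_j]=0$. With $r=G_i-G_{i-1}$, the Pythagorean identity gives

$$
\mathbf EG_{i-1}^2=\mathbf E(S_i+G_i)^2-\mathbf E(S_i+r)^2=\mathbf EG_i^2+\mathbf E[-2S_ir-r^2]. \tag{2}
$$

Given $(\tau,X_{\le i},Y)$, the law of $X_{>i}$ is proportional to $A_\tau(X)\prod_{j>i}P(X_j,Y_j)$, which does not involve $Y_i$. So once $W_i$ is fixed, $G_i$ is a function of $X_i$ alone. By its definition, $G_{i-1}$ is then a function of $Y_i$ alone. Both functions lie in $L^2(\mu_i)$ almost surely.

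It follows that $\mathbf E_{\mu_i}[Sr]=\sum\nu r$ for every $\nu$ that has the marginals of $S\mu_i$ and satisfies $\sum\nu^2/\mu_i<\infty$. Completing the square,

$$
\mathbf E_{\mu_i}[-2Sr-r^2]=\sum_{x,y}(-2\nu r-\mu_ir^2)\le\sum_{x,y}\nu^2/\mu_i .
$$

Hence the last term of (2) is at most $\mathbf EJ(\mu_i)$. Summing over $i$ gives $\mathbf EG_0^2\le\sum_i\mathbf EJ(\mu_i)$. Since $\mathbf E[\sum_iS_i\mid\tau]=\mathbf E[G_0\mid\tau]$, Jensen's inequality finishes the proof. $\square$

## B Proof of Theorem 3.5(a)

It suffices to use $O(s_1)$ and $O(s_2)$ samples and to achieve privacy levels $O(\xi_1)$ and $O(\xi_2)$. Indeed, the construction allows real values of $s_1,s_2$. Dividing $s_1,s_2,\xi_1,\xi_2$ by a common constant preserves the two ordering hypotheses and changes $\Phi$ by at most a constant factor.

Multiplying those two hypotheses gives $k\ge\xi_2s$. In particular, $b\le1/\xi_2$.

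The parties always run Algorithm 1. If $s<\min(k,n)$, they also run Algorithm 2 in parallel.

### B.1 Privacy

Alice holds $\lceil100s_1\rceil$ samples. She takes her batches from a secret uniform subsample, of size $\lceil100s\rceil$ for Algorithm 1 and $\lceil100\ell\rceil$ for Algorithm 2. Bob takes his from $\lceil100s\rceil$ samples. If the batches do not fit, the protocol stops and rejects. This event is independent of the data and has probability below $0.01$.

Fix the batch sizes. Replacing one sample changes at most two counts, each by one.

In Algorithm 1, the pair $(R,R')$ is $O(1/b)$-private. Given this pair, the sum in $Z_A$ has sensitivity $O(1)$. Alice's message is therefore $O(1/b)$-private in her subsample. By subsampling, its level in her full data is $O(s/(bs_1))=O(k/s_1)=O(\xi_1)$.

In Algorithm 2, the vectors $V$ and $V'$ have $\ell_1$-sensitivity at most $2\rho$. The vector $F$ has sensitivity $O(1)$, as does the sum in $Z_A$ given $w$. Alice's message is therefore $O(1)$-private in her subsample, and its level in her full data is $O(\ell/s_1)=O(\xi_1)$.

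Given Alice's messages, both of Bob's sums have sensitivity $O(1)$. For the second sum this holds because $w_i\in[0,1]$ and $\widetilde V_i,\widetilde V_i'\in[-1,2]$. His reply is thus $O(\xi_2)$-private.

### B.2 Accuracy

Suppose a statistic has variance $O(\sigma^2+\sigma\,\mathbf EZ)$, and let $g$ be at least a large constant times $\sigma$. By Chebyshev's inequality, the threshold $g/2$ distinguishes $\mathbf EZ=0$ from $\mathbf EZ\ge g$ with error at most $0.01$. Lemmas 3.1 and 3.2 give such variance bounds with

$$
\sigma_1=\sqrt s+1/\xi_2\qquad\text{and}\qquad\sigma_2=s/\sqrt\ell+1/\xi_2,
$$

respectively. The protocol rejects if a statistic exceeds its threshold. Below, $\gg$ means larger by a factor that tends to infinity with $C$.

The assumption $s\ge CN_{\rm id}(\xi_2)$ gives

$$
s\epsilon\gg\sigma_1,\qquad \frac{s^{3/2}\epsilon^2}{\sqrt n}\gg\sigma_1,\qquad \frac{s^2\epsilon^2}{n}\gg\frac1{\xi_2}. \tag{3}
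$$

Assume $\|p-q\|_1\ge\epsilon$. We show that one of the statistics has a large mean.

- **Case 1: $k\le s$.** The middle term of $g(n)$ equals $sk\epsilon^2/n$. It is $\gg\sqrt s$ because $s\ge Cn^2/(\epsilon^4k^2)$, and it is $\gg1/\xi_2$ because $s\ge Cn/(\epsilon^2\xi_2k)$. With (3), this gives $g(n)\gg\sigma_1$.

- **Case 2: $k>s\ge n$.** Now $b=1$, and the middle term of $g(n)$ is at least the last term. So (3) gives $g(n)\gg\sigma_1$.

- **Case 3: $s<\min(k,n)$.** The set $H=\{i:\max(p_i,q_i)>1/s\}$ has at most $2s$ elements. If $H$ contributes at least $\epsilon/2$ to the distance, Algorithm 1 has mean $\gtrsim g(2s)\gtrsim s\epsilon^2\ge s^{3/2}\epsilon^2/\sqrt n\gg\sigma_1$. Otherwise Algorithm 2 has mean $\gtrsim s^2\epsilon^2/n$. This is $\gg\sigma_2$, by (3) and because $s\ge C\Phi\ge Cn/(\epsilon^2\sqrt\ell)$.

Both statistics have mean zero when $p=q$. A union bound completes the proof. $\square$

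## C Proof of Theorem 3.5(b)

Bob can test identity to a public distribution by simulating Alice. Hence $s_2\gtrsim N_{\rm id}(\xi_2)$, and in particular

$$
s_2\gtrsim\sqrt n/\epsilon^2,\qquad k\ge\xi_2s_2\gtrsim1/\epsilon. \tag{4}
$$

It remains to prove

$$
k\,\xi_2s_2\gtrsim n/\epsilon^2,\qquad k^2s_2\gtrsim n^2/\epsilon^4,\qquad k\,s_2^2\gtrsim n^2/\epsilon^4. \tag{5}
$$

For bounded $n$ these follow from (4), so assume $n$ is large. Put $\gamma=5\epsilon\le1/2$ and $\delta'=\delta/\min(\xi_1,\xi_2)$. Then $n\delta'\le c$.

### C.1 Passing to Poisson counts

We extend the protocol to count vectors. A party turns its counts into a multiset, pads it with copies of the element $1$ if its size is below $s_j$, and uses a uniformly random ordered $s_j$-tuple drawn without replacement. The product form (1) survives this averaging.

If one count increases by one, the two tuples can be coupled to differ in at most one entry. Either the new item takes the place of a padding item, or, whenever it is selected, we exchange it for a uniformly random unused item. Thus the protocol is private for count vectors at $\ell_1$-distance one.

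Now let $p,q$ be nonnegative vectors, each of total mass at least $1/2$. Give the parties independent counts $\mathbf{Poi}(100s_1p_i)$ and $\mathbf{Poi}(100s_2q_i)$. Except with probability below $0.01$ no padding occurs, and the protocol then receives independent samples from the normalizations of $p$ and $q$.

Each of our two instances is a path of priors on $(p,q)$. At one end $p=q$. At the other end, the normalizations are $\epsilon$-far with probability $1-o(1)$. The acceptance probability $f$ must therefore change by at least $1/4$ along the path. On the other hand, $f'=\mathbf E[\mathbf 1_{\rm accept}\sum_iS_i]$. Conditioning on the views, or applying Theorem 3.4, gives

$$
|f'|\le\sum_i\mathbf E\,|\mathbf E_{\mu_i}S|,\qquad |f'|^2\le\sum_i\mathbf E\,J(\mu_i). \tag{6}
$$

The other pairs are independent of pair $i$, so the view $W_i$ is a private function of the two counts of element $i$. The next lemma, proved in Section D, turns this into a bound on likelihood ratios.

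**Lemma C.1.** *Let $Q_0,Q_1,\dots$ be distributions with $Q_x(E)\le e^\xi Q_{x'}(E)+\delta$ for all events $E$ whenever $|x-x'|=1$, where $\xi\le1$. Let $Q^-$ and $Q^+$ be their mixtures under $\mathbf{Poi}(\lambda)$ and $\mathbf{Poi}(\lambda+\Delta)$. Suppose $0<\eta:=\xi\Delta\le100$. Then*

$$Q^\pm(E)\le e^{2\eta}Q^\mp(E)+O(\delta\Delta)\quad\text{for all }E.$$

*Moreover, $Q^+/Q^-\in[e^{-4\eta},e^{4\eta}]$ outside a set of probability $O(\delta/\xi)$ under both mixtures.*

### C.2 The cost of comparing histograms

Let $(z_i,z_i')$ be independent pairs of uniform signs with $\mathbf Ez_iz_i'=\theta\in[0,1]$. Set

$$p_i=(1+\gamma z_i)/n,\qquad q_i=(1+\gamma z_i')/n.$$

Both total masses lie in $[1/2,3/2]$. At $\theta=1$ we have $p=q$. At $\theta=0$, each of the four sign patterns occurs at least $n/5$ times with probability $1-o(1)$. Pair up elements that have the same $z_i$ and opposite $z_i'$. Each pair contributes at least $2\gamma/(1.5n)$ to the normalized distance, for a total of at least $8\gamma/15\ge\epsilon$.

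Put $\lambda_j=100s_j/n$ and $\eta_j=2\gamma\lambda_j\xi_j$, so that $\eta_2\le\eta_1$. If $\eta_1>1/4$, then $k\gtrsim n/\epsilon$, and (4) gives the first two bounds in (5). So assume $\eta_1\le1/4$.

Let $X_i,Y_i$ be the counts of element $i$, with marginal laws $\pi_1,\pi_2$. Define $u(x)=\mathbf E[z_i\mid X_i=x]$ and $v(y)=\mathbf E[z_i'\mid Y_i=y]$. For $\theta<1$,

$$
P_\theta=\pi_1\pi_2(1+\theta uv),\qquad S=\frac{uv}{1+\theta uv}.
$$

Writing $P_\pm$ for the laws $\mathbf{Poi}(\lambda_1(1\pm\gamma))$, we have

$$
\mathbf Eu^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\lambda_1\big(\sqrt{1+\gamma}-\sqrt{1-\gamma}\big)^2\le2\gamma^2\lambda_1 .
$$

In the same way, $\mathbf Ev^2\le2\gamma^2\lambda_2$.

Fix $i$ and a view, with factors $\alpha,\beta$ and posterior $\mu$. Let $\alpha^\pm$ be the prior mean of $\alpha(X_i)$ given $z_i=\pm1$, and define $\beta^\pm$ similarly. Call the view *good* if $|\ln(\alpha^+/\alpha^-)|\le4\eta_1$ and $|\ln(\beta^+/\beta^-)|\le4\eta_2$.

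**Bad views.** By Lemma C.1, bad views have probability $O(\delta')$ under each value of $(z_i,z_i')$. The same therefore holds when pair $i$ has law $\pi_1\pi_2$. Since $P_\theta|S|\le\pi_1\pi_2$ and $|S|\le1/(1-\theta)$, bad views contribute $O(\delta')$ to $\mathbf E|\mathbf E_\mu S|$ and $O(\delta'/(1-\theta))$ to $\mathbf EJ(\mu)$.

**Good views.** Let $\tilde\pi$ be the product distribution proportional to $(\pi_1\alpha)(\pi_2\beta)$. Write $\tilde{\mathbf E}$ for its expectation, and put $\bar u=\tilde{\mathbf E}u$ and $\bar v=\tilde{\mathbf E}v$. Since $\bar u=(\alpha^+-\alpha^-)/(\alpha^++\alpha^-)$, we have $|\bar u|\le2\eta_1\le1/2$. Similarly $|\bar v|\le2\eta_2\le1/2$. With $D=1+\theta\bar u\bar v\ge3/4$,

$$
\mu=\tilde\pi(1+\theta uv)/D,\qquad S\mu=\tilde\pi\,uv/D .
$$

First, $|\mathbf E_\mu S|=|\bar u\bar v|/D\lesssim\eta_1\eta_2$. Integrating the first bound in (6) over $\theta$ gives

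$$1\lesssim n\eta_1\eta_2+n\delta'.$$

For small $c$ the last term can be dropped. Since $n\eta_1\eta_2\asymp\epsilon^2k\xi_2s_2/n$, this proves the first bound in (5).

Next, take $\nu=\tilde\pi\,(\bar uv+\bar v(u-\bar u))/D$, which has the same marginals as $S\mu$. Its two summands are orthogonal under $\tilde\pi$, so

$$
J(\mu)\le\frac{\bar u^2\,\tilde{\mathbf E}v^2+\bar v^2\,\tilde{\mathbf E}u^2}{D(1-\theta)} .
$$

We have $\mathbf E_\mu v^2=\tilde{\mathbf E}[v^2(1+\theta\bar uv)]/D\ge\tilde{\mathbf E}v^2/(2D)$, and likewise for $u$. Averaging over all views gives

$$
\mathbf EJ(\mu)\lesssim\frac{\eta_1^2\,\mathbf Ev^2+\eta_2^2\,\mathbf Eu^2+\delta'}{1-\theta}.
$$

The function $(1-\theta)^{-1/2}$ is integrable on $[0,1]$, so the second bound in (6) yields

$$
1\lesssim n\gamma^2(\eta_1^2\lambda_2+\eta_2^2\lambda_1)+n\delta'\lesssim\frac{\epsilon^4(k^2s_2+\xi_2^2s_2^2s_1)}{n^2}+n\delta'.
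$$

By hypothesis $\xi_2^2s_2^2s_1\le k^2s_2$. This proves the second bound in (5).

### C.3 The cost of flattening

If $k\le100s_2$, the third bound in (5) follows from the second. If $k\ge n/10$, it follows from (4). So assume $100s_2<k<n/10$, and set

$$\kappa=k/n,\qquad\Lambda=100s_2/k<1,\qquad\lambda=\kappa\Lambda=100s_2/n.$$

Independently for each $i$, let $h_i=1$ (heavy) with probability $\kappa$, and let $h_i=0$ (light) otherwise. Heavy elements have $p_i=q_i=1/k$. Light elements have

$$p_i=1/n,\qquad q_i=(1+tz_i)/n,$$

where the $z_i$ are independent uniform signs and $t\in[0,\gamma]$ is the path parameter.

At $t=0$ we have $p=q$. By (4), $k\gtrsim\sqrt n$. So with probability $1-o(1)$ there are at most $1.5k$ heavy elements and at least $n/3$ light elements of each sign. Both total masses then lie in $[1/2,3]$. At $t=\gamma$, pairing light elements of opposite signs shows that the normalized distance is at least $2\gamma/9\ge\epsilon$.

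We apply (6) to the pairs $(h_i,Y_i)$, letting Alice generate her counts from $h$ with private coins. Write $\phi_y(l)=e^{-l}l^y/y!$, with $\phi_y=0$ for $y<0$. Then

$$
P_t(1,y)=\kappa\,\phi_y(\Lambda),\qquad P_t(0,y)=\frac{1-\kappa}{2}\big(\phi_y(\lambda(1+t))+\phi_y(\lambda(1-t))\big).
$$

The score vanishes on the heavy row and satisfies $|S(0,y)|\le2y+1$. Since $\phi_y''=\phi_{y-2}-2\phi_{y-1}+\phi_y$ and $2\lambda\le1$, the mean value theorem gives

$$
|\partial_tP_t(0,y)|\le
\begin{cases}4\gamma\lambda^2,&y\le1,\\[2pt] 4\gamma\lambda^2(2\lambda)^{y-2}/(y-2)!,&y\ge2.\end{cases} \tag{7}
$$

Call a view *good* if $\alpha(0),\beta(0)>0$, $|\ln(\alpha(1)/\alpha(0))|\le400$, and $\beta(y)\le e^{2y}\beta(0)$ for all $y$.

**Bad views.** Let $Q_{h,y}$ be the law of the view given $(h_i,Y_i)=(h,y)$. Changing $h_i$ moves Alice's Poisson mean by at most $100s_1/k=100/\xi_1$. So Lemma C.1 applies, and the condition on $\alpha$ fails with probability $O(\delta')$ under $Q_{0,0}$.

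For $y\ge1$, let $E_y$ be the event $\beta(y)>e^{2y}\beta(0)$. Applying Bob's privacy guarantee $y$ times,

$$e^{2y}Q_{0,0}(E_y)\le Q_{0,y}(E_y)\le e^y\big(Q_{0,0}(E_y)+y\delta\big).$$

Thus $\sum_yQ_{0,0}(E_y)\le\sum_yy\delta/(e^y-1)=O(\delta)$, and $Q_{0,0}(\text{bad})=O(\delta')$. Bob's privacy and the first part of Lemma C.1 now give $Q_{h,y}(\text{bad})\lesssim(1+y)e^y\delta'$. Since $Y_i$ is stochastically dominated by $\mathbf{Poi}(1)$, bad views contribute at most $\mathbf E[S^2\mathbf 1_{\rm bad}]=O(\delta')$ to $\mathbf EJ(\mu)$.

**Good views.** Rescale so that $\alpha(0)=\beta(0)=1$. The normalizing constant $\sum P_t\alpha\beta$ is at least $P_t(0,0)\gtrsim1$ and at most $e^{400}\,\mathbf Ee^{2Y_i}\lesssim1$. Therefore

$$
\mu(0,0)\gtrsim1,\qquad\mu(0,1)\gtrsim\lambda\beta(1),\qquad\mu(1,y)\gtrsim\kappa\beta(y)\Lambda^y/y!.
$$

Put $a_y=(S\mu)(0,y)$, so that $|a_y|\lesssim\beta(y)|\partial_tP_t(0,y)|$. Put $a=\sum_{y\ge2}a_y$. By (7), $|a_0|+|a|\lesssim\gamma\lambda^2$.

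Most of Bob's collisions occur on heavy elements. We therefore choose $\nu$ by moving the collision part of $S\mu$ to the heavy row, where $\mu$ is larger:

| $\nu(h,y)$ | $y=0$ | $y=1$ | $y\ge2$ |
|---|---|---|---|
| $h=0$ | $a_0+a$ | $a_1$ | $0$ |
| $h=1$ | $-a$ | $0$ | $a_y$ |

The row and column sums of $\nu$ equal those of $S\mu$. The cells $(0,0)$, $(0,1)$ and $(1,0)$ contribute to $\sum\nu^2/\mu$ at most constant multiples of

$$\gamma^2\lambda^4,\qquad\gamma^2\lambda^3,\qquad\gamma^2\lambda^4/\kappa.$$

Each of these is at most $\gamma^2\lambda^2\kappa$, since $\lambda\le\kappa$. By (7) and $\lambda=\kappa\Lambda$, the cells $(1,y)$ with $y\ge2$ contribute at most a constant times

$$
\gamma^2\lambda^2\kappa\sum_{y\ge2}e^{2y}(4\lambda\kappa)^{y-2}\frac{y(y-1)}{(y-2)!}\lesssim\gamma^2\lambda^2\kappa .
$$

By (6), $|f'(t)|\lesssim\gamma\lambda\sqrt k+\sqrt{n\delta'}$. Integrating over $[0,\gamma]$ and taking $c$ small gives

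$$1\lesssim\gamma^2\lambda\sqrt k\asymp\epsilon^2s_2\sqrt k/n.$$

This is the third bound in (5). $\square$

## D Proofs of the Lemmas

### D.1 Proof of Lemma 3.1

Put $d_i=s|p_i-q_i|$ and $m_i=s(p_i+q_i)$, and define

$$Z_i=\psi(R_i-Y_i,R_i'-Y_i')-\psi(R_i-X_i^3,R_i'-X_i^4).$$

The $Z_i$ are independent, and $Z$ is their sum plus two independent Laplace variables.

From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ we obtain

$$\psi(x,y)=\frac4\pi\int_0^\infty\frac{\sin(tx)\sin(ty)}{t^2}\,dt .$$

In each term of $Z_i$, the two arguments are independent and identically distributed. The variable $R_i-X_i^3$ is symmetric, so the second term has mean zero. The Poisson and Laplace characteristic functions then give

$$
\mathbf EZ_i=\frac4\pi\int_0^\infty\left(\frac{e^{-m_i(1-\cos t)}\sin(d_i\sin t)}{1+b^2t^2}\right)^2\frac{dt}{t^2}.
$$

This is nonnegative, and it vanishes when $d_i=0$. For $t\le1/(d_i+b+\sqrt{m_i})\le1$, the expression in parentheses is $\gtrsim d_it$. Hence

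$$
\mathbf EZ_i\gtrsim\frac{d_i^2}{d_i+b+\sqrt{m_i}}. \tag{8}
$$

Let $d=\sum_{i\in H}d_i\ge s\epsilon/2$. By Cauchy–Schwarz, $\mathbf EZ\gtrsim d^2/(d+mb+\sqrt{2ms})\gtrsim g(m)$.

We bound the variance in two ways. First, $|Z_i|\le2|Y_i-X_i^3|+2|Y_i'-X_i^4|$, so $\mathbf{Var}\,Z_i\lesssim m_i+d_i^2$. Second, $Z_i$ is $O(1)$-Lipschitz in each of its eight independent inputs, so the Efron–Stein inequality gives $\mathbf{Var}\,Z_i\lesssim m_i+b^2$. Together,

$$\mathbf{Var}\,Z_i\lesssim m_i+\min(d_i,b)^2.$$

If $m_i\ge b^2$, the last term is at most $m_i$. Otherwise it is $O(b\,\mathbf EZ_i)$ by (8). Summing over $i$ and adding the two Laplace variances proves the lemma. $\square$

### D.2 Proof of Lemma 3.2

We have $V_i\in[0,1]$, and the Laplace tails are memoryless. So, given $V_i$, the conditional mean of $V_i+\mathbf{Lap}(\rho)$ is $1+\rho$ on the event that it exceeds $1$, and $-\rho$ on the event that it is negative. The replacement in step 3 therefore preserves the mean and does not increase the variance. Given all the counts, $\widetilde V_i-V_i$ has mean zero and variance at most $2\rho^2$.

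Put $D_i=U_i-V_i$ and $D_i'=U_i'-V_i'$. Apart from the two scalar noise terms,

$$
Z=\sum_iw_iD_iD_i'-\sum_iw_i\big(U_i(\widetilde V_i'-V_i')+U_i'(\widetilde V_i-V_i)\big).
$$

The second sum has mean zero and variance $O(\rho^2\sum_i\mathbf EU_i)=O(\rho^2s)=O(s^2/\ell)$.

Let $L$ be the Laplace variable used in $w_i$. Then $w_i\le(1+|L|)/(1+F_i)$. This bound and Jensen's inequality give

$$
\frac1{2+\ell p_i}\le\mathbf Ew_i\le\frac2{\ell p_i}. \tag{9}
$$

We have $\mathbf EU_i=1-e^{-sq_i}$ and $\mathbf EV_i=1-e^{-sp_i}$. With $d_i=\mathbf ED_i$, independence gives

$$\mathbf EZ=\sum_i\mathbf E[w_i]\,d_i^2,$$

which is nonnegative and vanishes when $p=q$. If $\max(p_i,q_i)\le1/s$, then $|d_i|\ge s|p_i-q_i|/e$. When these elements contribute at least $\epsilon/2$ to the distance, Cauchy–Schwarz and (9) give

$$\mathbf EZ\ge\frac{(s\epsilon/2e)^2}{2n+\ell}\gtrsim\frac{s^2\epsilon^2}{n}.$$

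Finally, $U_i,V_i\in[0,1]$, so $\mathbf ED_i^2\le\mathbf EU_i+\mathbf EV_i+d_i^2\le2sp_i+2|d_i|$. Using $w_i\le1$ and (9),

$$
\mathbf{Var}\sum_iw_iD_iD_i'\le\sum_i\mathbf E[w_i]\,(\mathbf ED_i^2)^2\le8\sum_i\mathbf E[w_i]\,(s^2p_i^2+d_i^2)\le\frac{16s^2}{\ell}+8\,\mathbf EZ .
$$

Adding the variances of the noise terms completes the proof. $\square$

### D.3 Proof of Lemma C.1

Iterating the hypothesis $j$ times gives

$$e^{-j\xi}Q_x(E)-j\delta\le Q_{x+j}(E)\le e^{j\xi}\big(Q_x(E)+j\delta\big).$$

Average over independent $x\sim\mathbf{Poi}(\lambda)$ and $j\sim\mathbf{Poi}(\Delta)$. We have $\mathbf Ee^{j\xi}=e^{\Delta(e^\xi-1)}\le e^{2\eta}$, $\mathbf Ee^{-j\xi}\ge e^{-\eta}$, and $\mathbf E[je^{j\xi}]=O(\Delta)$. This proves the first claim.

Apply that claim to $E=\{Q^+>e^{4\eta}Q^-\}$. It gives $Q^+(E)\le e^{-2\eta}Q^+(E)+O(\delta\Delta)$. Hence

$$Q^-(E)\le Q^+(E)=O(\delta\Delta/\eta)=O(\delta/\xi).$$

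The event $\{Q^->e^{4\eta}Q^+\}$ is handled in the same way. $\square$
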